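# A short proof that GCV rarely has a minimum at zero for periodic splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wahba and Wang (1995) studied the probability $p$ that the GCV function has a local minimum at 0, for a periodic smoothing spline of order $m$ with $n$ equally spaced observations and Gaussian white noise. We give a short proof of their theorem that $p$ decreases exponentially in this setting, at a rate free of the regression function and the noise variance. The regression function may be any continuous periodic function, or any function satisfying their coefficient condition. A further elementary estimate gives $p\le \exp\{-n/(32m+24)\}$ for large $n$. It follows that their normal approximation to $p$ is a valid upper bound for large $n$, but is not asymptotically equal to $p$.

*Keywords:* Generalized cross-validation; Periodic spline; Undersmoothing; Chernoff bound

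## 1. Introduction

Suppose that we observe

$$y_j=f(j/n)+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

where $f$ has period 1 and the $\varepsilon_j$ are independent $N(0,\sigma^2)$ with $\sigma>0$. Fix an integer $m\ge1$. The periodic smoothing spline minimizes

$$\frac1n\sum_{j=1}^n\big(y_j-s(j/n)\big)^2+\lambda\int_0^1\big(s^{(m)}(t)\big)^2\,dt \tag{2}$$

over $s$ in the periodic Sobolev space $W_m$. Write $A(\lambda)y$ for its vector of fitted values. Generalized cross-validation (GCV; Craven and Wahba, 1979) selects $\lambda$ by minimizing

$$V(\lambda)=n\,\|(I-A(\lambda))y\|^2\big/\big[\operatorname{tr}(I-A(\lambda))\big]^2,$$

which is extended to $\lambda=0$ by continuity. Put $p=P(V'(0)\ge0)$. This bounds the probability of a local minimum at 0, and hence the probability that GCV interpolates the data.

Occasional severe undersmoothing by GCV was reported by Wahba (1983) and by Thompson et al. (1989), who examined the sign of $V'(0)$. Lukas et al. (2012) analyze criteria designed to avoid it. The exponential decrease of $p$ is the main result of Wahba and Wang (1995), and theirs is the only argument for it that we know. They split a quadratic form into noise, signal and cross terms, prove a central limit theorem for the first, and estimate the others. This leads them to approximate $p$ by $\Phi(-\sqrt n/\kappa)$, where $\Phi$ is the standard normal distribution function and

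$$\kappa^2=\frac{(4m+1)^2(6m+1)^2(56m^2+6m+1)}{2m^2(8m+1)(10m+1)(12m+1)}. \tag{3}$$

We apply the bound of Chernoff (1952) to the whole quadratic form. One Gaussian integral handles signal and noise together, and the rate is positive because a weighted variance is positive. No limit theorem, cross-term estimate or asymptotics of power sums is needed. The tools are standard. Wahba and Wang use the moment generating function of the noise term to obtain their limit theorem, and limits of such functions are the usual route to large deviations for Gaussian quadratic forms; see Bryc and Dembo (1997) and Bercu et al. (2000).

The function $f$ enters only through

$$\Delta_n=\sum_{j=1}^n\big(f(j/n)-f((j-1)/n)\big)^2 .$$

In Section 2 we prove that $p$ decreases exponentially whenever $\Delta_n=o(n)$, which is weaker than the condition of Wahba and Wang. Section 3 is needed only for the constant. It shows that under the same condition $p\le e^{-n/(32m+24)}\le\Phi(-\sqrt n/\kappa)$ for large $n$. In Section 4 we show that two formulas of Wahba and Wang cannot hold as printed, and that our bound implies the corrected versions.

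## 2. The probability of a minimum at zero

Let

$$a(x)=\Big(\sum_{k\in\mathbb Z}(x+k)^{-2m}\Big)^{-1}\quad(0<x<1),\qquad a(0)=a(1)=0,$$

and put $a_\nu=a(\nu/n)$. The function $a$ is continuous, symmetric about $1/2$, positive on $(0,1)$, and at most $\min(x,1-x)^{2m}$. We take $n\ge2$, and sums and products over $\nu$ run from $0$ to $n-1$.

The diagonalization of $A(\lambda)$ is classical (Craven and Wahba, 1979; Schwarz and Krivobokova, 2016), and goes as follows. If $s\in W_m$ has Fourier coefficients $s_k$, its values on the grid have discrete Fourier coefficients $d_\nu=\sum_k s_{\nu+kn}$. By the Cauchy–Schwarz inequality, the least value of the penalty $\sum_k(2\pi k)^{2m}|s_k|^2$ for given $d_\nu$ is $(2\pi n)^{2m}\sum a_\nu|d_\nu|^2$. So (2) separates by frequency, and $A(\lambda)$ multiplies frequency $\nu$ by $1/(1+\mu a_\nu)$, where $\mu=(2\pi n)^{2m}\lambda$.

Since $a_\nu=a_{n-\nu}$, we may use the real orthonormal basis of sines and cosines. Let $z_\nu$ and $h_\nu$ be the coordinates of $y$ and $Ey$ in this basis. The $z_\nu$ are independent $N(h_\nu,\sigma^2)$, and

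$$V(\lambda)=n\sum\Big(\frac{a_\nu z_\nu}{1+\mu a_\nu}\Big)^2\Big/\Big(\sum\frac{a_\nu}{1+\mu a_\nu}\Big)^2 .$$

Put $c_n=\sum a_\nu^2/\sum a_\nu$ and $b_\nu=a_\nu/c_n$. The derivative of $\log V$ with respect to $\mu$ at 0 is $2c_n-2\sum a_\nu^3z_\nu^2/\sum a_\nu^2z_\nu^2$. This gives the formula used by Thompson et al. and by Wahba and Wang,

$$p=P\Big(\sum b_\nu^2(b_\nu-1)z_\nu^2\le0\Big). \tag{4}$$

**Lemma 1.** *For $0<\tau\le2$,*

$$p\le \exp\Big\{\frac{\Delta_n}{2c_n\sigma^2}\Big\}\prod\big(1+\tau b_\nu^2(b_\nu-1)\big)^{-1/2}.$$

**Proof.** Let $u_\nu=\tau b_\nu^2(b_\nu-1)$. If $u_\nu<0$, then $b_\nu<1$ and $-u_\nu\le b_\nu/2\le 1/2$. So in all cases $1+u_\nu\ge1/2$ and $-u_\nu/(1+u_\nu)\le b_\nu$. By (4) and Markov's inequality,

$$p\le E\exp\Big\{-\sum\frac{u_\nu z_\nu^2}{2\sigma^2}\Big\}
=\prod(1+u_\nu)^{-1/2}\exp\Big\{-\frac{u_\nu h_\nu^2}{2\sigma^2(1+u_\nu)}\Big\}.$$

Finally, $c_n\sum b_\nu h_\nu^2=\sum a_\nu h_\nu^2\le\sum4\sin^2(\pi\nu/n)\,h_\nu^2=\Delta_n$, by Parseval's identity. □

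Now let $n\to\infty$. Integrals without limits are over $[0,1]$. By uniform continuity and convergence of Riemann sums, $c_n\to c=\int a^2/\int a>0$ and

$$\frac1n\sum\log\big(1+\tau b_\nu^2(b_\nu-1)\big)\to J(\tau)=\int\log\big(1+\tau b^2(b-1)\big),$$

where $b=a/c$. The definition of $c$ says that

$$\int b(b-1)=0. \tag{5}$$

We have $J(0)=0$, and by (5),

$$J'(0)=\int b^2(b-1)=\int b(b-1)^2>0 .$$

So $J(\tau)>0$ for some $\tau\in(0,2]$. Lemma 1 now proves the following result, with $C=1/c$ and any $r\in(0,J(\tau)/2)$.

**Theorem 1.** *For each $m\ge1$ there are positive constants $r$, $C$ and $n_0$, depending only on $m$, such that in the setting (1)–(2)*

$$p\le\exp\{-rn+C\Delta_n/\sigma^2\}$$

*for all $f$, all $\sigma>0$ and all $n\ge n_0$. In particular, if $\sigma$ is fixed and $\Delta_n=o(n)$, then $\limsup n^{-1}\log p\le-r$.*

Every continuous periodic $f$ has $\Delta_n=o(n)$, by uniform continuity. This covers $W_m$ and every periodic Sobolev class of order above $1/2$. Wahba and Wang assume that the coordinates of $Ey$ at frequency $\nu\ge1$ are $O(\sqrt n\,\nu^{-q})$ for some $q>3/4$. The Parseval identity above then gives $\Delta_n=O(n^{-1}\sum_{\nu=1}^n\nu^{2-2q})$, which is $o(n)$ as soon as $q>1/2$.

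## 3. The rate

To compare $r$ with (3), we bound $J(\tau)$ from below at a single $\tau$. Let

$$\theta=\frac34\quad(m=1),\qquad \theta=\frac{2m+1}{4m+1}\quad(m\ge2),\qquad \tau=2\theta^2\le\frac98 .$$

Define $\varphi(t)=t(1-t)^2(1-0.7t^3)$ for $0\le t\le1$, and $\varphi(t)=0$ for $t>1$.

**Lemma 2.** *If $0\le t\le1/\theta$, then $\log(1+\tau t^2(t-1))\ge\tau t(t-1)+\tau\varphi(t)$.*

**Proof.** Let $u=\tau t^2(t-1)$. If $t\ge1$, then $0\le u\le2(t-1)$, so

$$\log(1+u)\ge \frac{u}{1+u/2}\ge \frac ut=\tau t(t-1).$$

If $t\le1$, then $0\ge u\ge-4\tau/27\ge-1/6$, and the logarithmic series gives

$$\log(1+u)\ge u-0.6u^2=\tau t(t-1)+\tau t(1-t)^2(1-0.6\tau t^3).$$

It remains to note that $0.6\tau\le0.7$. □

**Lemma 3.** *We have $c\ge\theta a(1/2)=\theta\max a$, and*

$$\int\varphi(b)\ge2c^{1/(2m)}\int_0^1\varphi(s^{2m})\,ds .$$

**Proof.** Let $\rho=a^{1/(2m)}$, $L=\rho(1/2)$ and $H_l(x)=\sum_k(x+k)^{-2m-l}$. On $(0,1)$,

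$$\rho''=(2m+1)H_0^{-2-1/(2m)}(H_1^2-H_0H_2)<0$$

by the Cauchy–Schwarz inequality. Since $\rho$ is symmetric and $\rho(0)=0$, it follows that on $(0,1/2)$ the derivative $\rho'$ decreases and $0<\rho'(x)\le\rho(x)/x\le1$. Hence, for $x$ uniform on $[0,1]$, the variable $\rho(x)$ has an increasing density $g\ge2$ on $(0,L)$.

Because $g$ increases,

$$(k+1)L^{-k-1}\int\rho^k=\int_0^1g\big(Ls^{1/(k+1)}\big)\,ds$$

increases with $k$. Comparing $k=2m$ with $k=4m$ gives $c\ge L^{2m}(2m+1)/(4m+1)$. For $m=1$ we have $a(x)=\pi^{-2}\sin^2\pi x$, so $c=\frac34a(1/2)$. This proves the first claim. For the second, use $g\ge2$, $\varphi\ge0$ and $c\le L^{2m}$ in $\int\varphi(b)=\int_0^L\varphi(t^{2m}/c)g(t)\,dt$, and substitute $t=c^{1/(2m)}s$. □

The rest is arithmetic. Let

$$K_l=\int_0^1s^{2ml}(1-s^{2m})^2\,ds=\frac{8m^2}{(2ml+1)(2ml+2m+1)(2ml+4m+1)} .$$

The ratio $K_4/K_1$ is a product of three factors that decrease in $m$, so it is at most $105/1287<1/12$. Thus $\int_0^1\varphi(s^{2m})\,ds=K_1-0.7K_4\ge0.94K_1$.

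Put $S_m=\sum_{k\in\mathbb Z}(2k+1)^{-2m}$, so that $a(1/2)=2^{-2m}/S_m$. Lemma 3 gives $b\le1/\theta$, so we may integrate Lemma 2 with $t=b(x)$. The first term on the right integrates to zero by (5), and Lemma 3 then yields

$$(16m+12)J(\tau)\ge0.94\,XZ,\qquad X=(\theta/S_m)^{1/(2m)},\quad Z=(16m+12)\tau K_1 .$$

**Table 1.** Lower bounds for $X$ and $Z$

| | $X$ | $Z$ | $XZ$ |
|---|---|---|---|
| $m=1$ | 0.55 | 2.4 | 1.32 |
| $m=2$ | 0.72 | 1.48 | 1.065 |
| $m\ge3$ | 0.8 | 4/3 | 1.066 |

To check the first row of Table 1, note that $S_1=\pi^2/4$, so $X=\sqrt3/\pi$ and $Z=12/5$. For $m\ge2$ we have $S_m\le\pi^4/48<2.03$. The bounds on $X$ for $m=2$, $m=3$ and $m\ge4$ then follow, respectively, from

$$\tfrac59>2.03(0.72)^4,\qquad \tfrac7{13}>2.03(0.8)^6,\qquad \tfrac12>2.03(0.8)^8 .$$

Also, for $m\ge2$,

$$Z=\frac{64m^2(4m+3)(2m+1)}{(4m+1)^3(6m+1)}=\frac43\Big(1+\frac{128m^3+24m^2-18m-1}{(4m+1)^3(6m+1)}\Big)>\frac43,$$

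and $Z=14080/9477>1.48$ at $m=2$.

In every row $0.94XZ>1$, so $J(\tau)>1/(16m+12)$. On the other hand, $\kappa^2>16m+12$. Indeed, the numerator of (3) minus $16m+12$ times its denominator is

$$m^4(1536m^2-2176m+3680)+1736m^3+300m^2+26m+1>0 .$$

Since $\Phi(-\sqrt n/\kappa)\sim\kappa(2\pi n)^{-1/2}e^{-n/(2\kappa^2)}$, we have proved the following.

**Theorem 2.** *For every $m\ge1$, Theorem 1 holds with some $r>1/(32m+24)>1/(2\kappa^2)$. Hence, if $\sigma$ is fixed and $\Delta_n=o(n)$, then*

$$p\le e^{-n/(32m+24)}$$

*for all sufficiently large $n$, and $p=o\big(\Phi(-\sqrt n/\kappa)\big)$.*

The sample size from which this last bound applies depends on $f$ and $\sigma$, through $\Delta_n/\sigma^2$.

## 4. Comparisons

Wahba and Wang state that $p=\Phi(-\sqrt n/\kappa)(1+o(1))$. By Theorem 2, this is true with "$\le$", which is the direction they use, and false as an equality. Their derivation applies a central limit theorem at the moving point $-\sqrt n/\kappa$, where it gives no control of the relative error. It also keeps only one term of the series defining $a(\nu/n)$, which is inaccurate when $\nu$ is proportional to $n$.

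Their final bound is printed as $(2\kappa/\sqrt{2\pi n})\exp\{-n/2\kappa\}$. The normal tail from which it comes has $\kappa^2$ in the exponent, and with that correction the bound follows from Theorem 2. The following example shows that the correction is necessary.

Take $m=1$, $f=0$ and $\sigma=1$. For $n\ge3$ we have $c_n=3/(4\pi^2)$, so $V'(0)>0$ exactly when

$$Q=\sum w_\nu z_\nu^2<0,\qquad w_\nu=\sin^4(\pi\nu/n)\big(\sin^2(\pi\nu/n)-\tfrac34\big).$$

Here $|w_\nu|\le1/4$. From $\int\sin^{2k}\pi x\,dx=\binom{2k}{k}4^{-k}$ we get $n^{-1}\sum w_\nu\to1/32$ and $n^{-1}\sum w_\nu^2\to21/2048$.

Let $v_\nu=3.2w_\nu$, let $P^*$ make the $z_\nu$ independent $N(0,1-v_\nu)$, and let $\ell=\log(dP^*/dP)$. Then $n^{-1}E^*Q\to-1/640$. Since $-\log(1-v)-v\le1.3v^2$ for $|v|\le0.8$,

$$\frac1nE^*\ell=\frac1{2n}\sum\big(-\log(1-v_\nu)-v_\nu\big)\le\frac{0.65}{n}\sum v_\nu^2\to0.06825 .$$

Both $Q$ and $\ell$ have variance $O(n)$ under $P^*$. By Chebyshev's inequality, the event $G=\{Q<0,\ \ell\le0.07n\}$ therefore has $P^*(G)\to1$. For large $n$,

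$$P(V'(0)>0)\ge E^*\big[e^{-\ell}1_G\big]\ge\tfrac12e^{-0.07n}.$$

For $m=1$, however, $\kappa^2<30$ and $1/(2\kappa)>0.09$, so the bound as printed fails. The example also shows that the decrease in Theorem 1 cannot in general be faster than exponential.

## References

Bercu, B., F. Gamboa and M. Lavielle (2000), Sharp large deviations for Gaussian quadratic forms with applications, *ESAIM Probab. Statist.* **4**, 1–24.

Bryc, W. and A. Dembo (1997), Large deviations for quadratic functionals of Gaussian processes, *J. Theoret. Probab.* **10**, 307–332.

Chernoff, H. (1952), A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, *Ann. Math. Statist.* **23**, 493–507.

Craven, P. and G. Wahba (1979), Smoothing noisy data with spline functions, *Numer. Math.* **31**, 377–403.

Lukas, M.A., F.R. de Hoog and R.S. Anderssen (2012), Performance of robust GCV and modified GCV for spline smoothing, *Scand. J. Statist.* **39**, 97–115.

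Schwarz, K. and T. Krivobokova (2016), A unified framework for spline estimators, *Biometrika* **103**, 121–131; arXiv:1602.06318.

Thompson, A.M., J.W. Kay and D.M. Titterington (1989), A cautionary note about crossvalidatory choice, *J. Statist. Comput. Simulation* **33**, 199–216.

Wahba, G. (1983), Bayesian "confidence intervals" for the cross-validated smoothing spline, *J. Roy. Statist. Soc. Ser. B* **45**, 133–150.

Wahba, G. and Y. Wang (1995), Behavior near zero of the distribution of GCV smoothing parameter estimates, *Statist. Probab. Lett.* **25**, 105–111.
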